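# A Sharp Resolution Limit for Sum-of-Norms Identification of Multidimensional Switched FIR Models With Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ozay, Sznaier, Lagoa and Camps segment multidimensional data by seeking the model with the fewest switches between neighboring sites, and they relax this problem to the minimization of a sum of norms. We determine how small a region the unweighted relaxation can resolve. We consider noise-free switched FIR models with $n$ coefficients on a lattice of fixed dimension $d\ge2$, with white Gaussian input and regressors that overlap only at distances up to $\sqrt n$. The minimum switch criterion almost surely recovers a cube on a uniform background once the cube has more than $n$ sites. In contrast, as $n\to\infty$, the Euclidean relaxation fails if the side of the cube is below $(1-\epsilon)c_dn^{2/3}$, where $c_d\approx1.7247\,(d-1)^{-1/3}$ is explicit. Every other norm fails in the same range for some direction of the parameter jump. The constant is sharp: the Euclidean relaxation is exact above $(1+\epsilon)c_dn^{2/3}$ when a single coefficient changes, and for every jump when the regressors are independent. Thus, the relaxation needs regions of order $n^{4/3}$ sites in images and $n^2$ in video, although $n+1$ determine the model.**

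***Index Terms*—Convex relaxations, hybrid systems, multidimensional systems, phase transitions, set membership identification.**

## I. Introduction and Motivation

The approach to hybrid system identification in [1] assigns a parameter vector to each sample and asks that neighboring vectors differ as rarely as possible. For time series with $\ell_\infty$ bounded noise, a greedy algorithm solves this problem exactly [1, Theorem 1]. Dynamic programming handles other common noise descriptions [2]. Both methods use the ordering of time. For images and video, [1, Section IV-E] relies instead on a relaxation, in which the number of switches is replaced by a sum of norms of parameter differences, followed by reweighting. It is therefore important to know what the convex relaxation loses, and whether a better norm would avoid the loss.

The Euclidean version of this penalty was used for time series in [3], and on general graphs it is known as the network lasso [4]. Sufficient conditions for its accuracy are given in [5], [6], in terms of network flows and compatibility inequalities, and for cluster recovery in [7]. For scalar total variation minimization there are recovery guarantees from global random measurements [8], [9], a sharp phase transition in one dimension [10], and exact recovery results for rectangular patterns from Fourier data [11]. These results do not give a threshold for the present problem, where each site carries $n$ unknowns and supplies one local equation.

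In the first part of this paper we show that, for noise-free FIR models with white Gaussian input, the loss is a power of $n$. The minimum switch criterion resolves cubes of any side larger than $n^{1/d}$ (Theorem 1). If the regressors overlap only at short range, no norm allows the unweighted relaxation to resolve all jumps below side $(1-\epsilon)c_dn^{2/3}$ (Theorem 2). The exponent does not depend on $d$ because the obstruction is one-dimensional: every bounded region has an outermost row of sites, and the relaxation gains by detaching it.

In the second part we show that this obstruction determines the threshold, including its constant. The proof covers the Euclidean norm when a single coefficient changes or the regressors are independent (Theorem 3).

## II. Preliminaries

### Notation and Definitions

The dimension $d\ge2$ is fixed and all limits are taken as $n\to\infty$.

| Symbol | Meaning |
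|---|---|
| $\lVert\cdot\rVert$ | Euclidean norm |
| $\nu$, $\beta$ | $\nu\doteq n^{1/3}$, $\beta\doteq d-1$ |
| $c$, $C$ | positive constants independent of $n$ |
| $\tilde O(\cdot)$ | $O(\cdot)$ up to a fixed power of $\log n$ |
| w.o.p. | with probability $1-n^{-\omega(1)}$ |

Let $\mathcal D\subset\mathbb Z^d$ be a finite box of *sites*. Two sites at distance one form an *edge*. Given a support $\mathcal R\subset\mathbb Z^d$ with $n$ elements, we consider the model

$$y(t)=\mathbf r(t)^T\mathbf p^*(t),\qquad \mathbf r(t)=\big(u(t-k)\big)_{k\in\mathcal R},\qquad t\in\mathcal D, \tag{1}$$

where the inputs $u(t)$ are independent standard Gaussian variables. This is model (17) of [1] without autoregressive terms, offset or noise. We make the following assumption throughout.

*Assumption 1:* If $t,s\in\mathcal D$ and $\|t-s\|_\infty>\sqrt n$, then $t-\mathcal R$ and $s-\mathcal R$ are disjoint.

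It holds when $\mathcal R$ is a cubic window. It also holds when the taps are so far apart that no two regressors share an input. We call this the case of *independent regressors*. It is equivalent to a static model with $n$ white inputs.

A *flow* assigns a scalar or vector $\Lambda(t,t')=-\Lambda(t',t)$ to each oriented edge. Its divergence is $\operatorname{div}\Lambda(t)=\sum_{t'}\Lambda(t,t')$. A random path defines a *unit flow*, the expected signed number of traversals of each edge. The divergence of this flow is the law of the starting point minus the law of the endpoint.

## III. Problem Statement

A field $\mathbf p:\mathcal D\to\mathbb R^n$ is *consistent* if $y(t)=\mathbf r(t)^T\mathbf p(t)$ for all $t$. We compare the following problems.

*Problem 1:* **[Minimum Number of Switches]** Among consistent fields, minimize the number of edges $\{t,t'\}$ with $\mathbf p(t)\ne\mathbf p(t')$.

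*Problem 2:* **[Sum-of-Norms Relaxation]** Given a norm $\|\cdot\|_\star$ that does not depend on the data, minimize over consistent fields

$$V_\star(\mathbf p)\doteq\sum_{\text{edges }\{t,t'\}}\|\mathbf p(t)-\mathbf p(t')\|_\star .$$

We write $V$ for the Euclidean case, and $V_A$ for the part of $V$ coming from edges inside a set $A$. With the $\infty$-norm, Problem 2 is the first iteration of the algorithm in [1].

An *inclusion* is a field $\mathbf p^*=\mathbf p_0+\boldsymbol\Delta 1_\Omega$, where $\boldsymbol\Delta\ne0$ and the nonempty set $\Omega$ lies in $\mathcal D$ together with all its neighbors. It is a *cube of side $\ell$* if $\Omega$ is such a cube and $\mathcal D$ contains the concentric cube of side $3\ell$. For an inclusion we set

$$\mathbf v=\boldsymbol\Delta/\|\boldsymbol\Delta\|,\qquad w_t=\mathbf v^T\mathbf r(t),\qquad \mathbf q_t=\mathbf r(t)-w_t\mathbf v .$$

The critical constant will be

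$$c_d\doteq\frac{2}{3\beta^{1/3}}\int_{-1}^1\frac{dz}{(1-z^2)^{1/3}}=\frac{2\sqrt\pi\,\Gamma(2/3)}{3\,\Gamma(7/6)\,(d-1)^{1/3}} . \tag{2}$$

## IV. Recovery With Minimum Number of Switches

We begin by showing that Problem 1 resolves very small regions.

*Lemma 1:* For any fixed $\mathbf p^*$, almost surely: (i) any $n$ regressors are linearly independent, and (ii) if one parameter vector fits the data at $n+1$ sites, it equals $\mathbf p^*$ at all of them.

*Proof:* Take sites $t_0,\dots,t_n$ on which $\mathbf p^*$ is not constant. The determinant with rows $[\mathbf r(t_i)^T,\ y(t_i)]$ is a polynomial in the input. We show that it is not identically zero. For $\omega\in\mathbb R^d$ let

$$\mathbf a(\omega)=(e^{\omega^Tt_i})_i,\qquad \mathbf b(\omega)=(e^{-\omega^Tk})_{k\in\mathcal R},\qquad \mathbf c(\omega)=\big(e^{\omega^Tt_i}\,\mathbf b(\omega)^T\mathbf p^*(t_i)\big)_i .$$

The input $u(t)=\sum_{j=1}^n\lambda_je^{\omega_j^Tt}$ gives the regressor matrix $\sum_j\lambda_j\mathbf a(\omega_j)\mathbf b(\omega_j)^T$ and the output $\sum_j\lambda_j\mathbf c(\omega_j)$.

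Distinct exponentials are linearly independent, so we can choose $\omega_1$ with $\mathbf c(\omega_1)$ not parallel to $\mathbf a(\omega_1)$. For generic $\omega_2,\dots,\omega_n$, the vectors $\mathbf b(\omega_j)$ then form a basis of $\mathbb R^n$, and $\mathbf c(\omega_1),\mathbf a(\omega_1),\dots,\mathbf a(\omega_n)$ form a basis of $\mathbb R^{n+1}$. Taking $\lambda_1=1$ and the other $\lambda_j$ small and nonzero makes the determinant nonzero.

The same factorization, with $n$ sites and generic $\omega_j$, proves (i). Together these facts give (ii). ■

A *run* of a field is a maximal segment of an axis-parallel line on which the field is constant.

*Theorem 1:* If every run of $\mathbf p^*$ has at least $\ell$ sites and $\ell^d>n$, then almost surely $\mathbf p^*$ is the unique solution of Problem 1. In particular, this holds for a cube with more than $n$ sites.

*Proof:* The number of switches equals the number of runs minus the number of lines, so we may count runs. Let $\mathbf p$ be consistent, and let $E$ be the union of its level sets that have at most $n$ sites. By Lemma 1, $\mathbf p=\mathbf p^*$ outside $E$. Hence each run of $\mathbf p^*$ that is not contained in $E$ contains a run of $\mathbf p$ disjoint from $E$. At most $d|E|/\ell$ runs of $\mathbf p^*$ are contained in $E$.

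A level set $P\subseteq E$ contains at least $\sum_i|P_i|$ runs, where $P_i$ is its projection along axis $i$. The Loomis–Whitney inequality $\prod_i|P_i|\ge|P|^{d-1}$ [12] gives

$$\sum_i|P_i|\ge d|P|^{1-1/d}\ge d|P|n^{-1/d}.$$

Thus $\mathbf p$ has at least $d|E|(n^{-1/d}-\ell^{-1})$ more runs than $\mathbf p^*$. This is positive unless $E$ is empty, in which case $\mathbf p=\mathbf p^*$. ■

## V. A Lower Bound for Every Norm

*Definition 1:* A *ridge* of an inclusion is a run contained in $\Omega$, each of whose sites has a neighbor outside $\Omega$ along each of the other $d-1$ axes.

Every inclusion has a ridge: among the lines parallel to the first axis that meet $\Omega$, take the lexicographically last one. A cube of side $\ell$ has ridges of length $\ell$.

*Theorem 2:* Fix $0<a<c_d$, and consider an inclusion with a ridge of length $\ell\le an^{2/3}$.

1. With probability $1-o(1)$, uniformly in $\Omega$ and $\boldsymbol\Delta$, the field $\mathbf p^*$ does not solve the Euclidean Problem 2.
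2. For every norm $\|\cdot\|_\star$, the same holds whenever $\boldsymbol\Delta$ maximizes $\|\boldsymbol\Delta\|_\star/\|\boldsymbol\Delta\|$.

*Proof:* Label the sites of the ridge by $j=1,\dots,\ell$. Let $\mathbf h$ be supported on the ridge, with $\mathbf r(j)^T\mathbf h_j=0$, and put $\phi_j=\mathbf v^T\mathbf h_j$. Then $\mathbf p^*-\lambda\mathbf h$ is consistent. The right derivative of $V(\mathbf p^*-\lambda\mathbf h)$ at $\lambda=0$ is at most

$$\mathcal J=\sum_{j<\ell}\|\mathbf h_{j+1}-\mathbf h_j\|+\beta\sum_j\big(\|\mathbf h_j\|-\phi_j\big)-\phi_1-\phi_\ell . \tag{3}$$

Indeed, an edge from site $j$ to the complement of $\Omega$ contributes $-\phi_j$, and every edge leaving the ridge at $j$ contributes at most $\|\mathbf h_j\|$. We construct $\mathbf h$ with $\mathcal J<0$.

*The component along $\mathbf v$.* Define functions $z,M,\Phi,S$ by $z(0)=0$, $\Phi(0)=1$ and

$$\beta^2M^3=1-z^2,\qquad z'=-\tfrac32\beta M,\qquad S=\frac{\Phi}{\beta M^2},\qquad \Phi'=-zS .$$

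By (2), $|z|<1$ on $[-a/2,a/2]$. On this interval $M,\Phi,S$ are smooth, even and positive, and $z$ is odd and decreasing. Substitution gives

$$\Phi'^2+\Phi^2/M=S^2,\qquad S+\tfrac12\beta M\Phi=-(z\Phi)' . \tag{4}$$

Put $x_j=(j-\frac{\ell+1}2)/\nu^2$, $\phi_j=\Phi(x_j)$, $S_j=S(x_j)$, $m_j=\nu M(x_j)$ and $G_{ji}=e^{-|j-i|/m_i}$.

*The orthogonal component.* By (16) in the Appendix, w.o.p. $w_j=\tilde O(1)$ and $\mathbf q_i^T\mathbf q_j=n\delta_{ij}+\tilde O(\sqrt n)$ for all $i,j$. Consider the linear system

$$\frac1n\sum_iG_{ji}\,(\mathbf q_j^T\mathbf q_i)\,b_i=\phi_jw_j,\qquad j=1,\dots,\ell .$$

Its matrix differs from the identity by $\tilde O(\nu/\sqrt n)=\tilde O(n^{-1/6})$ in the maximum row sum norm. It therefore has a solution, with $b_i=\phi_iw_i+\tilde O(n^{-1/6})$. Define

$$\boldsymbol\xi_j=\frac1n\sum_iG_{ji}b_i\mathbf q_i,\qquad \mathbf h_j=\phi_j\mathbf v-\boldsymbol\xi_j .$$

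Then $\boldsymbol\xi_j\perp\mathbf v$ and $\mathbf r(j)^T\mathbf h_j=0$. Since $\sum_iG_{ji}=O(\nu)$ and $|G_{j+1,i}-G_{ji}|\le CG_{ji}/\nu$, expanding the squares gives, uniformly in $j$,

$$\begin{aligned}
\|\boldsymbol\xi_j\|^2&=\frac1n\sum_iG_{ji}^2\phi_i^2w_i^2+o(\nu^{-2}),\\
\|\boldsymbol\xi_{j+1}-\boldsymbol\xi_j\|^2&=\frac1n\sum_i(G_{j+1,i}-G_{ji})^2\phi_i^2w_i^2+o(\nu^{-4}).
\end{aligned} \tag{5}$$

*The cost.* In (3), use the elementary bounds

$$\|\mathbf h_j\|-\phi_j\le\frac{\|\boldsymbol\xi_j\|^2}{2\phi_j},\qquad \|\mathbf h_{j+1}-\mathbf h_j\|\le\frac{S_j}{2\nu^2}+\frac{\nu^2\|\mathbf h_{j+1}-\mathbf h_j\|^2}{2S_j}.$$

Insert (5) and sum over $j$ first. The kernel has width $O(\nu)$, whereas $\phi_j$ and $S_j$ vary on the scale $\nu^2$. Summing geometric series therefore gives

$$\sum_j\frac{G_{ji}^2}{\phi_j}\le(1+o(1))\frac{m_i}{\phi_i},\qquad \sum_j\frac{(G_{j+1,i}-G_{ji})^2}{S_j}\le\frac{1+o(1)}{m_iS_i}.$$

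Consequently,

$$\mathcal J\le\frac{1+o(1)}{\nu^2}\sum_i\left[\frac S2+\frac{\Phi'^2+w_i^2\Phi^2/M}{2S}+\frac{\beta M\Phi}{2}w_i^2\right]_{x=x_i}-2\Phi(x_\ell)+o(1).$$

By Assumption 1, $w_i$ and $w_j$ are independent when $|i-j|>\sqrt n$. Replacing each $w_i^2$ by $1$ thus changes the normalized sum by a centered variable of variance $O(\ell\sqrt n/\nu^4)=o(1)$. By (4), with probability $1-o(1)$,

$$\mathcal J\le-\int_{-x_\ell}^{x_\ell}(z\Phi)'\,dx-2\Phi(x_\ell)+o(1)=-2\big(1-|z(x_\ell)|\big)\Phi(x_\ell)+o(1).$$

Since $x_\ell\le a/2$, this is negative for large $n$, which proves part 1.

For part 2, scale the norm so that $\|\cdot\|_\star\le\|\cdot\|$, with equality at $\boldsymbol\Delta$. Part 1 provides a consistent $\mathbf p$ with

$$V_\star(\mathbf p)\le V(\mathbf p)<V(\mathbf p^*)=V_\star(\mathbf p^*). \qquad ■$$

*Remark 1:* The perturbation changes only input coefficients. Hence Theorem 2 also holds for models with autoregressive terms and an offset, provided that the jump is confined to the input coefficients. In part 2 the maximum is then taken over such jumps.

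*Remark 2:* The failure persists under small noise. Fix an input for which the conclusions of Lemma 1 and Theorems 1 and 2 hold. Relax consistency using noise sets that contain the actual noise and shrink to $\{0\}$. The noise-free minimizers remain feasible. Hence the new minimizers are bounded, and their limit points are consistent fields of cost less than $V_\star(\mathbf p^*)$. By Theorem 1, these fields, and all nearby ones, have more switches than $\mathbf p^*$.

*Remark 3:* For small jumps the failure also survives the reweighting in [1]. There each edge receives the weight $(\delta+\|\mathbf p(t)-\mathbf p(t')\|_\star)^{-1}$, computed from the previous iterate. Let $V_0=V_\star(\mathbf p^*)\le\delta/2$. By induction, every iterate has unweighted cost at most $2V_0$, and the weights in each iteration agree within a factor $1+2V_0/\delta$. When Problem 2 fails, its optimal value is $\kappa V_0$, where $\kappa<1$ does not depend on the amplitude of the jump. If $\kappa(1+2V_0/\delta)<1$, no iteration returns $\mathbf p^*$. We make no claim about reweighting for large jumps.

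## VI. Sharpness of the Lower Bound

*Theorem 3:* Fix $a>c_d$, and consider a cube of side $\ell\ge an^{2/3}$. Assume that $\boldsymbol\Delta$ has one nonzero entry, or that the regressors are independent. Then, with probability $1-o(1)$, $\mathbf p^*$ is the unique solution of the Euclidean Problem 2.

For independent regressors, Theorems 2 and 3 show that the Euclidean norm has asymptotically the best worst-case threshold of all norms. The rest of this section proves Theorem 3.

### A. Reduction to a Flow Problem

For independent regressors we may rotate $\mathbf v$ to a coordinate vector. So assume in both cases that $\mathbf v$ is a coordinate vector.

We may also add distant taps with zero coefficients until $n=\lfloor(\ell/a)^{3/2}\rfloor$. This preserves Assumption 1 and only enlarges the feasible set. Hence assume that $\ell/\nu^2\to a$.

As in [5], [6], we certify recovery by a flow.

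*Lemma 2:* Under these assumptions, let $Q\subset\mathcal D$ be any cube of side $\ell$, and let $b(t)$ be the number of lattice neighbors of $t$ outside $Q$. W.o.p. there is a vector flow $\Lambda$ on the edges of $Q$ such that

$$b(t)\mathbf v-\operatorname{div}\Lambda(t)\in\mathbb R\,\mathbf r(t)\quad(t\in Q),\qquad \max_e\|\Lambda(e)\|<1 . \tag{6}$$

*Proof of Theorem 3:* Apply Lemma 2 to $\Omega$ and to the $2d$ cubes adjacent to its faces. Let $\mathbf p^*+\mathbf h$ be consistent. For one of these cubes $Q$, let $T_1,\dots,T_{2d}$ be the sums of $\mathbf v^T\mathbf h$ over its faces. Since $\mathbf r(t)^T\mathbf h(t)=0$, summation by parts in (6) gives

$$\Big|\sum_iT_i\Big|\le\theta V_Q(\mathbf h),$$

with a constant $\theta<1$ common to all these cubes.

Any two faces of $Q$ can be matched by edge-disjoint paths, which are straight for opposite faces and L-shaped for adjacent ones. Thus $|T_i-T_j|\le V_Q(\mathbf h)$. It follows that $|T_i|\le\theta'V_Q(\mathbf h)$ for each $i$, where $\theta'=(\theta+2d-1)/(2d)\in[\theta,1)$.

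On an edge with $t\in\Omega$ and $t'\notin\Omega$, the cost increases by at least $\mathbf v^T(\mathbf h(t)-\mathbf h(t'))$. Sum over these edges, using the bound on $\sum_iT_i$ in $\Omega$ and the bound on a single $T_i$ in each adjacent cube. This gives

$$V(\mathbf p^*+\mathbf h)-V(\mathbf p^*)\ge(1-\theta')\big(V_\Omega(\mathbf h)+V_{\mathcal D\setminus\Omega}(\mathbf h)\big).$$

The right side vanishes only if $\mathbf h$ is constant on $\Omega$ and on its complement. In that case $\mathbf h=0$ by Lemma 1. ■

### B. Construction of the Flow

Condition (6) says that $\mathbf v$ enters at both ends of each line and must be absorbed in multiples of the regressors. Absorbing $w_t\mathbf r(t)=w_t^2\mathbf v+w_t\mathbf q_t$ leaves an orthogonal residual. This residual must be carried away through edges that are almost saturated near the boundary. We use the scales

$$B=\lfloor n^{2/5}\rfloor,\qquad J=\lfloor\nu^2n^{-1/20}\rfloor,\qquad\text{so that}\qquad \nu\log n\ll B\ll J\ll\ell .$$

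*1) Absorption profile:* For $Z\in[0,1]$ let

$$F=\min\big\{2(1-\epsilon)\beta^{1/3}(1-Z^2)^{1/3},\ A(1-Z)^{3/4},\ AZ^{3/4}\big\},\qquad x=\frac43\int_Z^1\frac{dZ}{F}.$$

Let $a'$ be the value of $x$ at $Z=0$. By (2), $a'\to c_d/2$ as $\epsilon\to0$ and $A\to\infty$. Fix $\epsilon>0$, $A$ and $a''$ so that $a'<a''<a/2$.

Regard $F$ and $Z$ as functions of $x$, both zero for $x>a'$. Then $Z(x)=1-\frac34\int_0^xF$. The function $F$ is proportional to $x^3$ near $0$, and to $(a'-x)^3$ just below $a'$. In particular, $F\le Cx^3$ and $1-Z\ge cx^4$ on $[0,a]$.

In this section let $M=\max\{F/(2(1-\epsilon)\beta),\,M_0\}$. If the constant $M_0>0$ is small enough, then

$$\tfrac14F^2M\le(1-\epsilon)(1-Z^2),\qquad \frac{F}{\beta M}\le2(1-\epsilon). \tag{7}$$

Put $L=\lfloor a'\nu^2\rfloor$, $f_s=F(s/\nu^2)/\nu^2$ and $m_s=\nu M(s/\nu^2)$.

*2) Sources:* Identify $Q$ with $\{1,\dots,\ell\}^d$. The *depth* of a coordinate $t_i$ is $\min(t_i,\ell+1-t_i)$. A coordinate is *central* if its depth exceeds $a''\nu^2$. Each two-dimensional axis-parallel plane of $Q$ has a *central square*, on which both of its free coordinates are central.

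A *half-line* consists of the $\lfloor\ell/2\rfloor$ sites of an axis-parallel line nearest to one end, labeled by their depth $s$. It is *outer* if its other $d-1$ coordinates all have depth at most $J$, and *inner* otherwise. A *source* is a half-line together with one of its sites $s\le L$.

On each half-line let $g_s=\frac34\gamma f_sw_s^2$, where $\gamma$ is chosen so that $\sum_sg_s=1$. Define the residual of a source by

$$\boldsymbol\zeta_s=\begin{cases}\gamma f_s\big(w_s\mathbf q_s+\frac14w_s^2\mathbf v\big)&\text{on outer half-lines},\\[2pt] \frac34\gamma f_sw_s\mathbf q_s&\text{on inner half-lines}.\end{cases} \tag{8}$$

In both cases $g_s\mathbf v+\boldsymbol\zeta_s$ is a multiple of the regressor at that site.

All estimates below hold w.o.p., and therefore simultaneously for the polynomially many lines, planes and edges. By (15), $\gamma=1+\tilde O(1/\nu)$. If a deterministic array $\boldsymbol\alpha$ is supported on $N$ parallel half-lines, then

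$$\Big\|\sum_s\gamma\,\alpha_sw_s\mathbf q_s\Big\|\le\sqrt n\,\Big[\big(1+o(1)+\tilde O(\sqrt N/\nu)\big)\|\boldsymbol\alpha\|+\tilde O(\|\boldsymbol\alpha\|_\infty)\Big]. \tag{9}$$

To see this, write $\gamma=1+(\gamma-1)$, apply Lemma 3 of the Appendix both to the whole array and to each half-line, and use the Cauchy–Schwarz inequality. The term $\tilde O(\sqrt N/\nu)$ is $o(1)$ for $N\le J$, and $\tilde O(1)$ for $N=O(\ell)$.

*3) Routes:* Let $\bar s$ be the integer in the window $(B,L-B]$ nearest to $s$. Each source follows a random path that begins along its own half-line.

- An *inner* source moves to $\bar s$. Fix another axis on which its half-line has depth greater than $J$. In the plane spanned by the two axes, the source follows the path of Lemma 4 to a uniform point of the central square. Put $K_s=\delta_{\bar s}$.
- An *outer* source moves to position $t$ with probability $K_s(t)\propto e^{-|t-\bar s|/m_s}$, where $t$ ranges over the points of the window with $|t-\bar s|\le\nu\log n$. It then chooses one of the other $\beta$ axes uniformly, and moves along it to a uniform central coordinate (the *first leg*). Finally, it moves along its original axis to an independent uniform central coordinate (the *second leg*).

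Let $U_s$ be the resulting unit flow. The initial move contributes

$$A_s(k)=1_{s\le k}-\sum_{t\le k}K_s(t)$$

on the edge $(k,k+1)$ of the half-line.

We record some properties of the outer kernels. If $t$ is in the window and $|s-t|\le2\nu\log n$, then $f_s\sim f_t$ and $m_s\sim m_t$ uniformly. Also, $f_s\le f_{\bar s}$ and $K_s\le C/\nu$. Hence, for $t$ in the window,

$$\bar f_t\doteq\sum_sf_sK_s(t)\ge cf_t,\qquad \max_sf_sK_s(t)\le Cf_t/\nu . \tag{10}$$

Call $t$ *regular* if $2B<t\le L-2B$. Kernels that reach a regular $t$ are unaffected by the ends of the window. Summing geometric series gives, uniformly in regular $t$,

$$\bar f_t\sim f_t,\qquad \sum_sf_s^2K_s(t)^2\sim\frac{f_t^2}{4m_t},\qquad \sum_sf_s^2A_s(t)^2\sim\frac{f_t^2m_t}{4}. \tag{11}$$

*4) Final correction:* The routes deliver to each central square a total residual $\boldsymbol\rho$, spread uniformly over it. A plane contains $O(J)$ outer half-lines, so $\mathbf v^T\boldsymbol\rho=O(J)$. By (9), the orthogonal part of $\boldsymbol\rho$ is $\tilde O(\sqrt n)$. Thus $\|\boldsymbol\rho\|=o(\ell)$.

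The vector $\boldsymbol\rho$ depends only on the regressors at sources whose half-lines lie in that plane. These are at distance at least $(a''-a')\nu^2>\sqrt n$ from the central square. Hence $\boldsymbol\rho$ is independent of the regressors in the square, and Lemma 5 absorbs it by a flow $\Psi$ of norm $o(1)$ on each edge.

Let $\Lambda_0$ be the scalar flow equal to $1-\sum_{s\le k}g_s$ on the edge $(k,k+1)$ of each half-line, and zero elsewhere. Define

$$\Lambda=\Lambda_0\mathbf v-\sum_{\text{sources}}U_s\boldsymbol\zeta_s-\sum_{\text{planes}}\Psi .$$

Each site $t$ begins exactly $b(t)$ half-lines. By (8) and Lemma 5, $\Lambda$ satisfies the divergence condition in (6).

### C. Proof of Lemma 2

It remains to bound $\|\Lambda(e)\|$. Call an edge parallel to axis $i$ *central* if the $i$th coordinates of both endpoints are central.

First consider a noncentral edge $e=(k,k+1)$ of a half-line $H$ parallel to axis $i$. Put $x=k/\nu^2$ and $\sigma=\sum_{s\le k}g_s$. Almost surely $\sigma>0$. For $k>B$, (15) gives

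$$\sigma\sim1-Z(x)\ge cx^4 .$$

Write

$$\Lambda(e)=(1-\sigma)\mathbf v-\mathbf X-\sum_{j\ne i}\mathbf Y_j-\mathbf W .$$

Here $\mathbf X$ comes from the initial moves along $H$, and $\mathbf Y_j$ from the first legs of outer half-lines parallel to axis $j$. The term $\mathbf W$ comes from the second legs and the planar paths of inner sources. A superscript $\perp$ denotes the component orthogonal to $\mathbf v$.

*1) Initial moves:* We claim that

$$-o(\sigma)\le\mathbf v^T\mathbf X\le o(1),\qquad \|\mathbf X^\perp\|^2\le(1-\epsilon)(2\sigma-\sigma^2)\,1_{H\text{ outer}}+o(\sigma). \tag{12}$$

Let $\hat f=B^3/\nu^8$. Sources within $3B$ of either end of $[1,L]$ have $f_s\le C\hat f$. Note that $nB\hat f=O(n^{-1/15})$.

If $k\le B$, then $A_s(k)=1_{s\le k}$. Hence $0\le\mathbf v^T\mathbf X\le\sigma/3=o(1)$. By Cauchy–Schwarz,

$$\|\mathbf X^\perp\|^2\le B\sum_{s\le k}\gamma^2f_s^2w_s^2\|\mathbf q_s\|^2\le CnB\hat f\sigma=o(\sigma).$$

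Now let $k>B$. Sources with $|s-k|\le2\nu\log n$ contribute $\tilde O(x^3/\nu)=o(\sigma)$ to $\mathbf v^T\mathbf X$. Any other contributing source lies outside the window. Those with $s\le B$ contribute a nonnegative $o(1)$. Those with $s>L-B$ contribute $o(1)$, and do so only when $\sigma\sim1$. This proves the first part of (12).

If $k>B$ is not regular, only sources within $3B$ of an end contribute. Since $B\hat f\le C\sigma$, the triangle inequality gives $\|\mathbf X^\perp\|^2=\tilde O(nB^2\hat f^2)=o(\sigma)$.

If $k$ is regular and $H$ is inner, then $\mathbf X=0$. If $k$ is regular and $H$ is outer, apply (9) with $\alpha_s=f_sA_s(k)$. By (11), $n\|\boldsymbol\alpha\|^2\sim F(x)^2M(x)/4$, while $n\|\boldsymbol\alpha\|_\infty^2=O(x^6/\nu)$. The first inequality in (7) now gives (12).

*2) First legs:* The term $\mathbf Y_j$ vanishes unless two conditions hold. All coordinates of $H$ other than $i$ and $j$ must have depth at most $J$, and the depth $t$ of its $j$th coordinate must lie in the window. In that case $N=\min(k,J)$ outer half-lines contribute, each with $\beta^{-1}\sum_sK_s(t)\boldsymbol\zeta_s$.

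Put $\tau_j=N\bar f_t/(4\beta)$ in that case, and $\tau_j=0$ otherwise. Let $\tau=\sum_j\tau_j$. We have $\bar f_t=O(\nu^{-2})$, by (11) for regular $t$ and because $\bar f_t\le CB\hat f$ otherwise. So $\tau=O(J/\nu^2)=o(1)$. Moreover,

$$\mathbf v^T\mathbf Y_j=(1+o(1))\tau_j,\qquad \|\mathbf Y_j^\perp\|^2\le\left(\frac{F(t/\nu^2)}{\beta M(t/\nu^2)}+o(1)\right)\tau_j . \tag{13}$$

The first relation follows from (10) and (15). For the second, apply (9) with $\alpha_s=f_sK_s(t)/\beta$ on each of the $N$ half-lines. By (10), $n\|\boldsymbol\alpha\|_\infty^2=O(\tau_j/\nu)$. If $t$ is regular, (11) gives $n\|\boldsymbol\alpha\|^2\sim\tau_jF/(\beta M)$. If it is not, (10) gives $n\|\boldsymbol\alpha\|^2\le CF(t/\nu^2)\tau_j=o(\tau_j)$.

If $H$ is outer, then $t\le J$ and $F(t/\nu^2)=o(1)$, so $\|\mathbf Y_j^\perp\|^2=o(\tau)$ for all $j$. If $H$ is inner, at most one $\mathbf Y_j$ is nonzero, and (7) gives $\|\mathbf Y_j^\perp\|^2\le(2(1-\epsilon)+o(1))\tau$.

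*3) Remaining routes:* We claim that

$$\mathbf v^T\mathbf W=o(\sigma),\qquad \|\mathbf W^\perp\|^2=o(\sigma). \tag{14}$$

These routes move monotonically toward central squares, so $\mathbf W=0$ for $k\le B$. For $k>B$, each of the $\beta$ planes containing $e$ makes three contributions, which we bound using (9).

- *Second legs.* These come from $O(J)$ half-lines parallel to $e$, and only from sources with $s\le2k$. Each such source has $f_s\le Cx^3/\nu^2$ and uses $e$ with probability $O(1/\ell)$. The component along $\mathbf v$ is $\tilde O(x^4J/\ell)$. The squared norm of the orthogonal part is $\tilde O(x^6/\nu)$.
- *Inner half-lines parallel to $e$.* Only sources with $\bar s\le k$ contribute. Since $B\hat f^2\le x^4/\nu^4$, the sum of $f_s^2$ over those leaving from any one site is at most $Cx^4/\nu^4$. By Lemma 4, the contribution has squared norm $\tilde O(x^4/\nu)$.
- *Inner half-lines perpendicular to $e$.* The same calculation gives squared norm $\tilde O(1/\nu)$. These sources contribute only if $k>J$, and then $\sigma\ge cn^{-1/5}$.

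The last two contributions are orthogonal to $\mathbf v$. This proves (14).

*4) Conclusion:* By (12)–(14),

$$1-\sigma-o(1)\le\mathbf v^T\Lambda(e)\le1-\sigma-\tau+o(\sigma+\tau).$$

Since $\tau=o(1)$, it follows that

$$\big(\mathbf v^T\Lambda(e)\big)^2\le1-(2\sigma-\sigma^2+2\tau)+o(\sigma+\tau).$$

Among $\mathbf X^\perp$, the $\mathbf Y_j^\perp$ and $\mathbf W^\perp$, all but at most one have squared norm $o(\sigma+\tau)$. Therefore

$$\|\Lambda(e)^\perp\|^2\le(1-\epsilon)(2\sigma-\sigma^2+2\tau)+o(\sigma+\tau).$$

Adding these bounds and using $0<\sigma\le1$, we obtain, for large $n$,

$$\|\Lambda(e)\|^2\le1-\epsilon(\sigma+2\tau)+o(\sigma+\tau)<1 .$$

Finally, let $e$ be central. There $\Lambda_0$ and the initial moves vanish. The first legs from either side contribute a fraction of the vectors in (13) with $N=J$, which are $o(1)$. The estimates of step 3 apply to the sources on both sides, with $x$ replaced by a constant, and again give $o(1)$. The corrections $\Psi$ are also $o(1)$. Hence $\|\Lambda(e)\|=o(1)$. ■

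## VII. Examples

*Example 1: Images and Video:* We have $c_2\approx1.7247$ and $c_3\approx1.3689$. In the setting of Theorem 3, the critical square in an image therefore has about $2.97\,n^{4/3}$ pixels, and the critical cube in a video has about $2.57\,n^2$ voxels. In both cases Problem 1 succeeds as soon as the region has more than $n$ sites.

*Example 2: Curved Regions:* Let $\Omega$ consist of the lattice points of a planar disc of radius $\varrho\ge2$. Its top row is a ridge of length $O(\sqrt\varrho)$. By Theorem 2, the Euclidean relaxation fails with probability $1-o(1)$ whenever the area of the disc is $o(n^{8/3})$.

*Example 3: The $\infty$-Norm:* The norm used in [1] falls short of the Euclidean threshold by a power of $n$. Take a cube of side $\ell$ and a jump in one coefficient. Consider the consistent field

$$\mathbf p(t)=\mathbf p_0+1_\Omega(t)\,\frac{\boldsymbol\Delta^T\mathbf r(t)}{\|\mathbf r(t)\|_1}\operatorname{sign}\mathbf r(t).$$

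By symmetry, $\mathbb E\big[|r_k(t)|/\|\mathbf r(t)\|_1\big]=1/n$ for each entry $r_k(t)$. Thus

$$\mathbb E\,V_\infty(\mathbf p)\le\frac{2d\,\ell^d\|\boldsymbol\Delta\|_\infty}{n}=\frac\ell n\,V_\infty(\mathbf p^*).$$

By Markov's inequality, $\mathbf p^*$ solves Problem 2 with probability at most $\ell/n$. For $n^{2/3}\ll\ell\ll n$, the $\infty$-norm therefore fails and the Euclidean norm succeeds, each with probability $1-o(1)$.

## VIII. Conclusions and Future Work

For the Gaussian FIR models considered here, replacing the number of switches by an unweighted sum of norms raises the side of the smallest recoverable cube from at most about $n^{1/d}$ to at least $(c_d-o(1))n^{2/3}$, in the worst case over jumps. The Euclidean norm attains this value for jumps in one coefficient, and for all jumps when the regressors are independent. A better worst-case guarantee therefore requires more than a change of norm.

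Two questions remain open. The first is the threshold for general jumps with overlapping regressors, for which we proved only the lower bound. The second is how much of the gap reweighting can close when the jump is large compared with the regularization constant.

## Appendix: Auxiliary Results

We use the following consequence of Gaussian hypercontractivity [13, Theorem 6.7]. If $P$ is a polynomial of degree at most four in Gaussian variables, then

$$\Pr\big(|P|>\lambda(\mathbb EP^2)^{1/2}\big)\le e^{-c\sqrt\lambda}\qquad(\lambda\ge2).$$

Taking $\lambda=\log^4n$ shows that

$$|P|=\tilde O\big((\mathbb EP^2)^{1/2}\big)\quad\text{w.o.p.} \tag{15}$$

Applied to each coordinate, this also bounds the norm of an $\mathbb R^n$-valued polynomial. The variable $\mathbf r(t)^T\mathbf r(s)$ has mean $n\delta_{ts}$ and variance at most $2n$. Hence, for any fixed unit vector $\mathbf v$, w.o.p.

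$$w_t=\tilde O(1),\qquad \mathbf q_t^T\mathbf q_s=n\delta_{ts}+\tilde O(\sqrt n). \tag{16}$$

*Lemma 3:* Let $\mathbf v$ be a coordinate vector, and let $\boldsymbol\alpha$ be a deterministic array on polynomially many sites. W.o.p.,

$$\Big\|\sum_t\alpha_tw_t\mathbf q_t\Big\|\le\sqrt n\,\big[(1+o(1))\|\boldsymbol\alpha\|+\tilde O(\|\boldsymbol\alpha\|_\infty)\big].$$

*Proof:* After shifting the input, $w_t=u(t)$. The squared norm equals

$$\sum_t\alpha_t^2w_t^2\|\mathbf q_t\|^2+\sum_{t\ne s}\ \sum_{k\in\mathcal R\setminus\{0\}}\alpha_t\alpha_s\,u(t)u(s)u(t-k)u(s-k).$$

By (15) and (16), the first sum is at most $(n+\tilde O(\sqrt n))\big(\|\boldsymbol\alpha\|^2+\tilde O(\|\boldsymbol\alpha\|\|\boldsymbol\alpha\|_\infty)\big)$.

Each monomial in the second sum either has four distinct factors, or has the form $u(t')u(t'-k)^2u(t'-2k)$. Two monomials are orthogonal unless the same variables occur in both to an odd power. This set of variables determines $(t,s,k)$ up to a bounded number of choices. The second sum therefore has second moment $O(n\|\boldsymbol\alpha\|^4)$, and by (15) it is $\tilde O(\sqrt n)\|\boldsymbol\alpha\|^2$. ■

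In the next two lemmas, $\mathcal C$ is a subsquare of side at least $c\ell$ in a planar $\ell\times\ell$ square of sites, and $\pi$ is the uniform law on $\mathcal C$. The first lemma uses the classical method of random paths [14].

*Lemma 4:* From each site $t$ of the larger square there is a random path, monotone in both coordinates, whose endpoint has law $\pi$ and whose unit flow satisfies $|U_t(e)|\le C/(1+\operatorname{dist}(t,e))$. In particular,

$$\sum_t|U_t(e)|=O(\ell),\qquad \sum_tU_t(e)^2=O(\log\ell).$$

*Proof:* Draw $t'$ from $\pi$, and follow a monotone lattice path that stays within distance two of the segment $[t,t']$. If the path uses an edge at distance $\varrho\ge1$ from $t$, then $t'$ lies in a fixed sector with apex $t$, angle $O(1/\varrho)$ and radius $2\ell$. This sector contains $O(\ell^2/\varrho+\ell)=O(\ell^2/\varrho)$ lattice points. ■

The last lemma adapts the golfing scheme of Gross [15].

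*Lemma 5:* Let $\ell\asymp\nu^2$, and let $\boldsymbol\rho$ be independent of the regressors in $\mathcal C$. W.o.p. there is a flow $\Psi$ on $\mathcal C$ such that $\operatorname{div}\Psi(t)-\pi(t)\boldsymbol\rho\in\mathbb R\,\mathbf r(t)$ for all $t\in\mathcal C$, and $\max_e\|\Psi(e)\|=O(\|\boldsymbol\rho\|/\ell)$.

*Proof:* Condition on $\boldsymbol\rho$. For a deterministic array $\boldsymbol\alpha$, each coordinate of $\sum_t\alpha_t(\mathbf r(t)\mathbf r(t)^T-\mathbf I)\boldsymbol\rho$ is a centered quadratic form in $u$. Its matrix has Frobenius norm $\|\boldsymbol\alpha\|\|\boldsymbol\rho\|$. By (15), w.o.p.

$$\Big\|\sum_t\alpha_t\big(\mathbf r(t)\mathbf r(t)^T-\mathbf I\big)\boldsymbol\rho\Big\|=\tilde O\big(\sqrt n\,\|\boldsymbol\alpha\|\|\boldsymbol\rho\|\big). \tag{17}$$

Choose four subsquares $\mathcal C_1,\dots,\mathcal C_4$ of $\mathcal C$, with sides of order $\ell$ and mutual distances greater than $\sqrt n$. Their families of regressors are independent. Let $\mathbf H_i$ be the average of $\mathbf r(t)\mathbf r(t)^T$ over $\mathcal C_i$. Put $\boldsymbol\rho_0=\boldsymbol\rho$ and $\boldsymbol\rho_i=(\mathbf I-\mathbf H_i)\boldsymbol\rho_{i-1}$, and write $\boldsymbol\rho_4=\mathbf P\boldsymbol\rho$. With $U_t$ as in Lemma 4, define

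$$\Psi[\boldsymbol\rho]=-\sum_{i=1}^4\frac1{|\mathcal C_i|}\sum_{t\in\mathcal C_i}U_t\,\mathbf r(t)\mathbf r(t)^T\boldsymbol\rho_{i-1}.$$

This flow is supported in $\mathcal C$ and is linear in $\boldsymbol\rho$. Its divergence at $t$ is $\pi(t)(\mathbf I-\mathbf P)\boldsymbol\rho$ plus a multiple of $\mathbf r(t)$.

Apply (17) on $\mathcal C_i$, conditionally on $\boldsymbol\rho_{i-1}$. With $\alpha_t=1/|\mathcal C_i|$ it gives $\|\boldsymbol\rho_i\|=\tilde O(n^{-1/6})\|\boldsymbol\rho_{i-1}\|$. Using it also with $\alpha_t=U_t(e)/|\mathcal C_i|$, together with Lemma 4, we obtain

$$\|\mathbf P\boldsymbol\rho\|=\tilde O(n^{-2/3})\|\boldsymbol\rho\|,\qquad \|\Psi[\boldsymbol\rho](e)\|=O(\|\boldsymbol\rho\|/\ell).$$

The same bounds hold w.o.p. for the $n$ coordinate vectors. Hence $\mathbf P$ has operator norm $o(1)$, and each map $\Psi[\cdot](e)$ has operator norm $O(\sqrt n/\ell)$.

Finally, let $\boldsymbol\rho'=(\mathbf I-\mathbf P)^{-1}\boldsymbol\rho$. Then $\|\boldsymbol\rho'-\boldsymbol\rho\|\le2\|\mathbf P\boldsymbol\rho\|$, so $\Psi[\boldsymbol\rho']$ has both required properties. ■
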